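\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Optimal Regret for Online Scheduling with Time-Varying Costs of AoI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scheduling of $N$ sources over one channel. The cost of stale information is a monotone function of its age, bounded by $D$, and an adversary may change it after every epoch of $M$ slots. For $T$ epochs with full feedback, Tripathi and Modiano proved the regret bound $\alpha T+2D\sqrt{2MNT}$, where $\alpha$ is an assumed distance between Whittle index policies and optimal policies. We design an algorithm, \textit{Follow the Layered Leader}, with regret at most $8D\sqrt T$. This is optimal up to an absolute constant whenever $M\ge N$. A polynomial-time version has regret $\beta T+8D\sqrt T$ with an explicit $\beta$ and no closeness assumption. For $M\ge N^2$ we obtain $\beta=O(D\log^3N/N)$. Finally, we show that no polynomial-time algorithm lowers this coefficient to $D/N^{1+\delta}$, for any $\delta>0$, unless $\mathrm{NP}=\mathrm{RP}$.
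\end{abstract}

\keywords{Age of Information, online learning, scheduling, iterated rounding}
\maketitle

\section{Introduction}
A monitor that shares one channel among many sources always works with outdated information about most of them. Age of Information (AoI) measures how outdated it is \cite{kaul}. The harm caused by a given age depends on the application, so it is common to assign each source a monotone cost function of its AoI \cite{tm19}. When the sources are non-stationary, these functions change over time and have to be learned.

Tripathi and Modiano \cite{tm21} formulated this as an online problem with $N$ sources and $T$ epochs of $M$ slots. An adversary picks cost functions with values in $[0,D]$ for each epoch. Their main result \cite[Theorem 3]{tm21} is that Follow the Perturbed Whittle Leader (FPWL) has expected regret at most
\begin{equation}\label{eq:old}
\alpha T+2D\sqrt{2MNT}.
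\end{equation}
It assumes that the Whittle policy and an optimal policy for one set of costs differ by at most $\alpha$ when evaluated under any other set of costs. No bound on $\alpha$ is proved there for general $N$. Treating every schedule as an expert \cite{cl} avoids the linear term, but takes exponential time and gives regret $O(D\sqrt{TM\log N})$.

Several related results concern a different scaling. Asymptotic optimality of the Whittle policy for AoI \cite{maatouk} and the $O(1/\sqrt N)$ gap for heterogeneous restless bandits \cite{zhw} let the number of channels grow with $N$. Xiong and Li \cite{xl} combine mirror descent on a relaxation with an index rule for adversarial restless bandits. They state a $\sqrt T$ bound that grows with the state space, and their optimality result for the index rule also scales arms and channels together. For our single-channel problem, Theorem~\ref{thm:hard} excludes a polynomial-time bound of this form unless $\mathrm{NP}=\mathrm{RP}$. With one channel, approximation schemes are known for recharging bandits \cite{ki} and pinwheel scheduling \cite{km}, whose objectives do not change over time. AoI regret has also been studied when the channels vary and the costs do not \cite{wang}.

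This leaves the following question: \textit{which parts of \eqref{eq:old} are forced by learning, and which by computation?}

In Section~\ref{sec:model}, we describe the model and bound the cost of some simple changes to a schedule.

In Section~\ref{sec:online}, we design \textit{Follow the Layered Leader} (FLL). Its exact version has regret $8D\sqrt T$, with no linear term and no dependence on $N$ or $M$. Its polynomial-time version adds an explicit linear term, which is $O(DT\log^3N/N)$ for $M\ge N^2$. The two main ingredients are a regularizer on age distributions whose range does not depend on the system size, and a rounding procedure that works for all monotone costs at once.

In Section~\ref{sec:lower}, we show that the term $D\sqrt T$ is optimal up to a constant. We also show that, for long epochs, the linear term is optimal among polynomial-time algorithms up to a factor $N^{o(1)}$, unless $\mathrm{NP}=\mathrm{RP}$.

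\section{Multiple Source Monitoring}\label{sec:model}
\subsection{Epochs, Schedules and Regret}
We use the model of \cite[Section 3.1]{tm21}, with $N,M\ge2$. Every epoch starts with $A^{(i)}(1)=1$ for all sources $i$. If source $i$ transmits in slot $j-1$, then $A^{(i)}(j)=1$ and we say that it is \textit{updated at} $j$. Otherwise its age grows by one. The ages of source $i$ are thus determined by its \textit{update set} $S_i\subseteq\{2,\dots,M\}$. A \textit{schedule} $\pi=(S_1,\dots,S_N)$ consists of pairwise disjoint update sets.

A cost function is a nondecreasing map $f:\mathbb Z^+\to[0,D]$. Ages never exceed $M$, so we may extend $f$ by a constant beyond $M$. The \textit{gaps} of an update set $S$ are the differences between consecutive elements of $S\cup\{1,M+1\}$. Writing $F(g)=f(1)+\dots+f(g)$, the cost of $S$ is
\[
\Gamma_f(S)=\sum_{j=1}^M f(A(j))=\sum_{\text{gaps }g}F(g).
\]
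For $f=(f^{(1)},\dots,f^{(N)})$ and any update sets, disjoint or not, let
\[
C_f(S_1,\dots,S_N)=\frac1{NM}\sum_{i=1}^N\Gamma_{f^{(i)}}(S_i).
\]

In epoch $k$, the adversary chooses $f_k$, possibly depending on the earlier schedules. The scheduler chooses $\pi_k$, pays $C_k(\pi_k)=C_{f_k}(\pi_k)$, and then observes $f_k$. Its regret is
\[
\Reg_T=\sum_{k=1}^TC_k(\pi_k)-\min_\pi\sum_{k=1}^TC_k(\pi).
\]
Our algorithms output schedules, and the minimum is over all schedules. These include the ones generated by the age-dependent policies used as comparators in \eqref{eq:old}.

\subsection{Editing a Schedule}
We will need to turn overlapping update sets into a schedule. Suppose that $n_j$ of the sets contain slot $j$, and call $X=\sum_j(n_j-1)_+$ their \textit{excess}. To \textit{expand} them, replace every slot with $n_j\ge2$ by $n_j$ consecutive slots, give these to its sources in index order, and keep only the first $M$ slots.

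\begin{lemma}\label{lem:edit}
The following hold for all cost functions.

(a) Adding a slot to an update set does not increase its cost.

(b) Expansion gives a schedule and increases $C_f$ by at most $DX/M$.

(c) Let $S=\{t_1<\dots<t_m\}$. Let $z_1,\dots,z_m\ge0$ be integer delays and $z_0=z_{m+1}=0$. Then $S'=\{t_l+z_l:1\le l\le m\}\cap[2,M]$ satisfies
\[
\Gamma_f(S')\le\Gamma_f(S)+D\sum_{l=0}^m|z_{l+1}-z_l|.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:edit}.\end{proof}

Write $f\wedge h$ for the costs $a\mapsto f^{(i)}(\min\{a,h\})$. The next lemma shows that ages above $h$ can be removed at a price of order $N/h$. Slots are inserted for a similar purpose in \cite{km}.

\begin{lemma}\label{lem:tail}
Let $f$ be nondecreasing with values in $[0,B]$, and let $h\ge2N$ be an integer. For every schedule $\pi$, there is a schedule $\pi'$ with all gaps at most $h$ and
\[
C_f(\pi')\le C_{f\wedge h}(\pi)+\frac{BN}{h-N}.
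\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:tail}.\end{proof}

\section{Online Scheduling}\label{sec:online}
\subsection{Fractional Schedules}
We use the standard relaxation in which the interference constraint holds in expectation. A \textit{fractional schedule} $x$ gives each source a distribution $x_i$ on update sets, subject to
\[
\sum_{i=1}^N\Pr_{S_i\sim x_i}(j\in S_i)\le1,\qquad j=2,\dots,M.
\]
We write $C_f(x)$ for its expected cost. An update set is a path from $1$ to $M+1$ whose arcs are its gaps. So $x$ can be represented by $N$ unit flows with $O(NM^2)$ variables, and each flow decomposes into $O(M^2)$ paths.

The scheduler must commit to a schedule before it sees the costs. We therefore need a rounding procedure that does not use them.

\begin{theorem}\label{thm:round}
There is an absolute constant $c$ with the following property. Let $L=\min\{M,N^2\}$ and
\begin{equation}\label{eq:beta}
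\beta=cD\left(\frac{\log^3L}{N}+\frac{\log L}{\sqrt L}\right).
\end{equation}
A randomized procedure $\mathrm{Round}$ turns any fractional schedule $x$ into a schedule in expected polynomial time, such that for all cost functions $f$,
\[
\E\,C_f(\mathrm{Round}(x))\le C_f(x)+\beta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:round}.\end{proof}

The idea is that delaying a run of consecutive updates by a common amount changes only two gaps. If every run gets a smooth random delay of width about $w$, then $O(M/w)$ linear constraints control the load of all slots. A basic solution leaves only $O(M/w)$ runs undecided, and cutting one in half costs about $Dw$. Each scale $w$ therefore adds about $DM$ to the total cost, or $D/N$ after normalization.

The repeated use of basic solutions goes back to Karmarkar and Karp \cite{kk}, and we use a random walk form of it as in \cite{ss}. The last step is a bipartite matching, a tool also used to build nearly regular sequences in \cite{kst}.

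\subsection{Full Feedback}
Any algorithm has regret at most $DT\le8D\sqrt T$ when $T\le64$, so assume $T>64$. Let $J$ be the least integer with $4^J\ge\sqrt T$. Set $h_0=1$ and $h_s=4^sN$ for $1\le s\le J$. For $0\le s<J$, \textit{layer} $s$ is the range of ages $I_s=\{h_s,\dots,h_{s+1}\}$, and its learning rate is
\[
\eta_s=2^s/\sqrt T<T^{-1/4}<1/2 .
\]

FLL optimizes over one of two convex sets. The set $\X_{\rm rel}$ consists of the fractional schedules whose gaps are all at most $h_J$. The set $\X_{\rm ex}\subseteq\X_{\rm rel}$ consists of the mixtures of actual schedules with this property.

Let $p_i^x$ be the distribution under $x$ of the age of source $i$ in a uniformly random slot. Let $q_{i,s}^x$ be the distribution of that age after it is moved to the nearest point of $I_s$. Both are linear in $x$. Let $\nu_s$ be the distribution on $I_s$ proportional to the weights
\begin{align*}
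w_0(a)&=\begin{cases}\frac1N+\frac{\mathbf 1[a\le M]}M,&a<h_1,\\1,&a=h_1,\end{cases}\\
w_s(a)&=\begin{cases}1/a,&h_s<a<h_{s+1},\\1,&a\in\{h_s,h_{s+1}\},\end{cases}\qquad s\ge1.
\end{align*}
We define the regularizer, the cost of layer $s$ in epoch $k$, and the objective by
\begin{align*}
R(x)&=\frac1N\sum_{i,s}\frac{\KL(q_{i,s}^x\,\|\,\nu_s)}{\eta_s},\\
B_{k,s}(x)&=C_{f_k\wedge h_{s+1}}(x)-C_{f_k\wedge h_s}(x),\\
\Phi_k(x)&=D\,R(x)+\sum_{t<k}\sum_s(1+\eta_s)B_{t,s}(x).
\end{align*}

\begin{algorithm}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{$T$, $D$, and a set $\X\in\{\X_{\rm ex},\X_{\rm rel}\}$}
\For{$k=1,\dots,T$}{
Find $x_k\in\X$ with $\Phi_k(x_k)\le\min_\X\Phi_k+D/T$\;
If $\X=\X_{\rm ex}$, sample $\pi_k$ from the mixture $x_k$\;
If $\X=\X_{\rm rel}$, set $\pi_k=\mathrm{Round}(x_k)$\;
Use $\pi_k$ in epoch $k$ and observe $f_k$\;
}
\caption{Follow the Layered Leader}\label{alg:fll}
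\end{algorithm}

Algorithm~\ref{alg:fll} draws on entropy regularization of occupancy measures \cite{zn}, on separate learning rates for separate scales \cite{gg,clw}, and on correction terms that move the second-order error to the comparator \cite{cms,clw}. Two properties of AoI then remove the dependence on $N$ and $M$. Age distributions are nonincreasing, so their average divergence from $\nu_s$ is bounded by a constant. Also, by Lemma~\ref{lem:tail}, the best schedule pays only $O(4^{-s}DT)$ in layer $s$, so high layers can afford large learning rates.

\begin{theorem}\label{thm:main}
The following hold for all $N,M\ge2$ and every adversary.

(a) FLL on $\X_{\rm ex}$ satisfies
\[
\E[\Reg_T]\le8D\sqrt T .
\]

(b) FLL on $\X_{\rm rel}$ satisfies, with $\beta$ as in \eqref{eq:beta},
\[
\E[\Reg_T]\le\beta T+8D\sqrt T .
\]
In (b), the expected time per epoch is polynomial in $N$, $M$, $\log T$ and the bit length of the accumulated costs. In (a), it is polynomial in these quantities and $\min\{M^N,N^M\}$.
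\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

Part (b) improves the second term of \eqref{eq:old} by a factor of order $\sqrt{MN}$, and replaces the assumed $\alpha$ by a proved bound. The price is a convex program in each epoch, whereas FPWL needs only $O(NM)$ operations. We have not optimized $c$, so the bound on $\beta$ is informative for large systems. Small systems are covered by part (a), and the two parts combine as follows.

\begin{corollary}
For every fixed $\epsilon>0$, a polynomial-time algorithm has expected regret at most $\epsilon DT+8D\sqrt T$ for all $N$ and $M$.
\end{corollary}
\begin{proof}
Use (b) if $\beta\le\epsilon D$. Otherwise, since $N\ge\sqrt L$, \eqref{eq:beta} bounds $L$ in terms of $\epsilon$. Then $N$ or $M$ is bounded, and (a) runs in polynomial time.
\end{proof}

\subsection{Dynamic Regret}
Theorem~\ref{thm:round} also removes the closeness assumption from the dynamic regret bound in \cite{tm21}. We keep their rule of responding to the previous epoch, and their argument.

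\begin{corollary}
Fix costs with $\sum_{k=2}^T\max_\pi|C_k(\pi)-C_{k-1}(\pi)|\le V_T$. In each epoch $k\ge2$, apply $\mathrm{Round}$ to a fractional schedule minimizing $C_{k-1}$. Then
\[
\sum_{k=1}^T\Big(\E\,C_k(\pi_k)-\min_\pi C_k(\pi)\Big)\le\beta T+V_T+D .
\]
\end{corollary}
\begin{proof}
For $k\ge2$, we have $\E\,C_{k-1}(\pi_k)\le\min_\pi C_{k-1}(\pi)+\beta$. Replacing $C_{k-1}$ by $C_k$ on the left adds at most $V_T$ in total. The first epoch costs at most $D$, and $\min_\pi C_T(\pi)\ge0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Unrestricted Algorithms}
The usual argument for two experts \cite{cl} adapts to our setting.

\begin{theorem}\label{thm:lower}
Let $M\ge N\ge2$. For every algorithm, some sequence of costs gives $\E[\Reg_T]\ge D\sqrt T/17$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

Together with Theorem~\ref{thm:main}(a), this shows that the minimax regret is $\Theta(D\sqrt T)$, uniformly over $M\ge N\ge2$.

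\subsection{Polynomial-Time Algorithms}
Efficient algorithms need a linear term, even for constant costs.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$ and an integer $b\ge0$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with expected running time polynomial in $N$, $M$ and $T$ guarantees
\[
\E[\Reg_T]\le\frac{DT}{N^{1+\delta}}+D(NM)^bT^{1-\delta}.
\]
This holds even if $M=N^2$ and the costs never change.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:hard}.\end{proof}

The exponent of $N$ in $\beta=O(D\log^3N/N)$ is therefore the best possible.

\section{Conclusion}
We have shown that learning adversarial monotone costs of AoI has minimax regret $\Theta(D\sqrt T)$ for $M\ge N$. For long epochs, requiring polynomial time adds $DT/N^{1\pm o(1)}$, assuming $\mathrm{NP}\ne\mathrm{RP}$.

Two questions remain. For $M$ well below $N^2$, we do not know whether the term $\log L/\sqrt L$ in \eqref{eq:beta} is necessary. Our results also need full feedback, and do not cover the bandit setting of \cite{tm21}.

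\begin{thebibliography}{99}
\bibitem{cl} N. Cesa-Bianchi and G. Lugosi. 2006. \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. 2007. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66.
\bibitem{clw} L. Chen, H. Luo, and C.-Y. Wei. 2021. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{Proc. COLT}.
\bibitem{gg} P. Gaillard and S. Gerchinovitz. 2015. A chaining algorithm for online nonparametric regression. In \emph{Proc. COLT}.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. 1988. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem{kk} N. Karmarkar and R. M. Karp. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc. FOCS}.
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser. 2012. Real-time status: How often should one update? In \emph{Proc. IEEE INFOCOM}.
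\bibitem{kst} D. Kempe, L. J. Schulman, and O. Tamuz. 2018. Quasi-regular sequences and optimal schedules for security games. In \emph{Proc. SODA}.
\bibitem{ki} R. Kleinberg and N. Immorlica. 2018. Recharging bandits. In \emph{Proc. FOCS}.
\bibitem{km} R. Kleinberg and A. Mishra. 2026. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.
\bibitem{maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides. 2020. On the optimality of the Whittle's index policy for minimizing the age of information. arXiv:2001.03096.
\bibitem{mok} A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel. 1989. Algorithms and complexity of the periodic maintenance problem. \emph{Microprocessing and Microprogramming} 27.
\bibitem{ss} B. Saha and A. Srinivasan. 2010. A new approximation technique for resource-allocation problems. arXiv:1001.1470.
\bibitem{tm19} V. Tripathi and E. Modiano. 2019. A Whittle index approach to minimizing functions of age of information. In \emph{Proc. Allerton}.
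\bibitem{tm21} V. Tripathi and E. Modiano. 2021. An online learning approach to optimizing time-varying costs of AoI. In \emph{Proc. ACM MobiHoc}. arXiv:2105.13383.
\bibitem{wang} X. Wang, J. Zhang, X. Cheng, and Y. Zhao. 2026. Regret for age-of-information scheduling under non-stationary channels. arXiv:2611.39560.
\bibitem{xl} G. Xiong and J. Li. 2024. Provably efficient reinforcement learning for adversarial restless multi-armed bandits with unknown transitions and bandit feedback. In \emph{Proc. ICML}.
\bibitem{zhw} X. Zhang, Y. Hong, and W. Wang. 2025. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.
\bibitem{zn} A. Zimin and G. Neu. 2013. Online learning in episodic Markovian decision processes by relative entropy policy search. In \emph{Proc. NeurIPS}.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:edit}}\label{pf:edit}
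Set $F(g)=0$ for $g\le0$. Then $F$ is nondecreasing and $D$-Lipschitz on $\mathbb Z$. Since $f$ is nondecreasing, $F(g)+F(g')\le F(g+g')$ for $g,g'\ge0$.

(a) No age increases.

(b) The expanded sets are disjoint. Before the truncation to $M$ slots, each source has the same number of gaps as before, none is shorter, and their sum is $M+X$. So its cost has risen by at most $DX$. Truncation removes nonnegative terms. Now sum over the sources and divide by $NM$.

(c) Put $t_0=1$, $t_{m+1}=M+1$ and $u_l=t_l+z_l$. Let $a<b$ be consecutive in $S'\cup\{1,M+1\}$. The sequence $u_l$ goes from $1$ to $M+1$ and avoids $(a,b)$. Hence $u_l\le a$ and $u_{l+1}\ge b$ for some $l$, and we charge the gap $b-a$ to one such $l$. The gaps charged to $l$ come from disjoint subintervals of $(u_l,u_{l+1})$. Together they cost at most
\[
F(u_{l+1}-u_l)\le F(t_{l+1}-t_l)+D|z_{l+1}-z_l|.
\]
Summing over $l$ proves the claim.

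\section{Proof of Lemma \ref{lem:tail}}\label{pf:tail}
Add the slots $1+q(h-N)\le M$, $q\ge1$, to every update set of $\pi$, and expand to obtain $\pi'$. The excess is at most $NM/(h-N)$. By Lemma~\ref{lem:edit}(a) and (b),
\[
C_{f\wedge h}(\pi')\le C_{f\wedge h}(\pi)+BN/(h-N).
\]
Only the added slots are expanded, each into $N$ slots in the same order. So the added updates of a source are $h-1$ slots apart. The first and last gaps are also at most $(h-N)+(N-1)$. Thus all gaps and ages are at most $h$, and $C_f(\pi')=C_{f\wedge h}(\pi')$.

\section{Proof of Theorem \ref{thm:round}}\label{pf:round}
We first prove the bound with $M$ in place of $L$, and then treat $M>N^2$. Set
\begin{gather*}
\ell=\lceil\log_2M\rceil,\qquad\sigma=\lceil\ell/2\rceil,\qquad r=3\ell+2,\\
W=2r2^\sigma,\qquad P=M+W .
\end{gather*}
Then $\sqrt M\le2^\sigma\le2\sqrt M$, $W=O(\ell\sqrt M)$ and $P=O(M)$.

For $0\le s\le\sigma$, let $K_s$ be the law of a sum of $r$ independent uniform variables on $\{0,\dots,2^s-1\}$. In particular, $K_0$ is the point mass at $0$. Let $G_s=K_s*\dots*K_0$, which is supported in $[0,2r2^s]$. All positions below lie in $\{1,\dots,P\}$, so we can regard their laws as vectors on $\mathbb Z_P$ without any wrap-around.

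\subsection{Few constraints control the load}
Call a distribution \textit{undecided} if it is not a point mass. The first lemma is standard.

\begin{lemma}\label{lem:walk}
Consider finitely many distributions on finite sets of options, where each option has a label in $\mathbb Q^d$. They can be modified randomly so that at most $d$ are undecided, no support grows, the sum of their mean labels is unchanged, and every probability is unchanged in expectation.
\end{lemma}
\begin{proof}
If $d+1$ distributions are undecided, pick two options in the support of each. The $d+1$ differences of labels are linearly dependent. Transfer mass within the pairs in proportion to this dependence, forwards or backwards, until some probability reaches zero. Choose the direction at random so that the mean change is zero. This preserves the sum of mean labels and shrinks a support. Repeat.
\end{proof}

\begin{lemma}\label{lem:fourier}
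For $0\le s\le\sigma$, there is a map $\phi_s:\mathbb Z_P\to\mathbb Q^{d_s}$ with $d_s\le3P/2^s$ and first coordinate $1$, such that for every real vector $v$,
\[
\sum_jv(j)\phi_s(j)=0\quad\Longrightarrow\quad\|G_s*v\|_\infty\le2^{-r}\|v\|_1 .
\]
\end{lemma}
\begin{proof}
As the other coordinates, take $\cos(2\pi kj/P)$ and $\sin(2\pi kj/P)$ for $1\le k<P/2^s$, each approximated within $2^{-r-1}$ by a dyadic rational with $O(r)$ bits. Then $d_s\le2P/2^s+1\le3P/2^s$.

Let $\hat v(k)=\sum_jv(j)e^{-2\pi\mathrm ikj/P}$ for $|k|\le P/2$. If $|k|<P/2^s$, the hypothesis gives $|\hat v(k)|\le2^{-r}\|v\|_1$. Otherwise,
\[
|\hat G_s(k)|\le|\hat K_s(k)|\le\Big(2^s\sin\frac{\pi|k|}P\Big)^{-r}\le\Big(\frac{2^{s+1}|k|}P\Big)^{-r}\le2^{-r}.
\]
We always have $|\hat G_s|\le1$ and $|\hat v|\le\|v\|_1$. So $|\hat G_s(k)\hat v(k)|\le2^{-r}\|v\|_1$ for every $k$, and Fourier inversion gives the claim.
\end{proof}

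\subsection{Few extra updates fix the update sets}
A \textit{piece} consists of a source, an interval $(a,b)$, and a distribution on sets of slots strictly between $a$ and $b$. Initially, source $i$ has one piece, with interval $(1,M+1)$ and distribution $x_i$. Repeat the following $\ell$ times.
\begin{enumerate}
\item Apply Lemma~\ref{lem:walk} to the pieces, giving the set $S$ the label $\sum_{j\in S}\phi_\sigma(j)$.
\item For each undecided piece, declare $t=\lfloor(a+b)/2\rfloor$ an \textit{extra update} of its source. Replace the piece by its marginals on $(a,t)$ and $(t,b)$. Add the probability that it contained $t$ to entry $t$ of a vector $\mu$, which is initially zero.
\end{enumerate}
After $n$ rounds, every undecided piece has $b-a\le2^{\ell-n}$. A piece with $b-a=1$ has no slots, so all pieces are decided at the end. We call the updates they select \textit{regular}. The number of extra updates is
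\[
Y\le\ell d_\sigma=O(\ell\sqrt M),
\]
and there are $N+Y$ pieces.

Let $S_i$ consist of the regular and extra updates of source $i$. Throughout the process, each endpoint of a piece is $1$, $M+1$ or an extra update. So the cost of a source is a sum over its pieces, and each term is linear in the distribution of that piece. Step 1 preserves this sum in expectation. Step 2 does not increase it, by Lemma~\ref{lem:edit}(a). Hence, for every $f$,
\begin{equation}\label{eq:phase1}
\E\,C_f(S_1,\dots,S_N)\le C_f(x).
\end{equation}

Let $\lambda(j)\le1$ be the expected number of updates at $j$ under $x$. Let $\lambda_\sigma(j)$ be the number of regular updates at $j$. By construction, $v=\lambda_\sigma+\mu-\lambda$ satisfies $\sum_jv(j)\phi_\sigma(j)=0$. The first coordinate shows that $\lambda_\sigma+\mu$ has the same mass as $\lambda$. Thus there are at most $M$ regular updates, and $\|v\|_1\le2M$. Since $\mu\ge0$ and $G_\sigma*\lambda\le1$, Lemma~\ref{lem:fourier} gives
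\begin{equation}\label{eq:load1}
G_\sigma*\lambda_\sigma\le1+2M2^{-r}.
\end{equation}

\subsection{Few cuts fix the delays}
We now delay the regular updates. Each carries a \textit{position law}, initially the point mass at its slot. They are grouped into \textit{runs} of consecutive updates of one source. The initial runs are the nonempty sets selected by the pieces. A run is \textit{long} if it has at least two updates. We maintain the invariant that the updates of a long run have deterministic positions and the same accumulated delay.

For $s=\sigma,\dots,1$, stage $s$ starts by giving every run the \textit{delay law} $K_s$. It then repeats the following $\ell$ times.
\begin{enumerate}
\item Apply Lemma~\ref{lem:walk} to the delay laws of the long runs. For a run at positions $j_1,\dots,j_m$, delay $z$ has the label $\sum_l\phi_{s-1}(j_l+z)$.
\item Cut each long run with an undecided delay law into its first $\lceil m/2\rceil$ and last $\lfloor m/2\rfloor$ updates. Both parts inherit the delay law.
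\end{enumerate}
The stage ends by convolving each position law with the delay law of its run. After $n$ rounds, a run with an undecided delay law has at most $2^{\ell-n}$ updates. So all long runs are decided after $\ell$ rounds, which preserves the invariant. The stage makes at most $\ell d_{s-1}$ cuts.

Let $\lambda_{s-1}$ be the sum of the position laws after stage $s$. During the stage, consider the sum over all regular updates of the position law convolved with the current delay law. It starts at $K_s*\lambda_s$ and ends at $\lambda_{s-1}$. Step 1 preserves its pairing with $\phi_{s-1}$, and step 2 does not change it. Applying Lemma~\ref{lem:fourier} to $\lambda_{s-1}-K_s*\lambda_s$, we get
\[
G_{s-1}*\lambda_{s-1}\le G_s*\lambda_s+2M2^{-r}.
\]
We combine these inequalities with \eqref{eq:load1}. Since $\sigma+1\le M$ and $2^r\ge4M^3$,
\begin{equation}\label{eq:load2}
\lambda_0\le1+2M(\sigma+1)2^{-r}\le1+\frac1{2M}.
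\end{equation}

\subsection{The rounded schedule has low cost}
Suppose the final position laws of $n$ regular updates are supported on $n'$ slots in total. By \eqref{eq:load2}, $n\le n'+n'/(2M)$. If $n'<n\le M$, this gives $n\le n'+1/2$, which is impossible. So Hall's condition holds, and a matching assigns distinct slots to the regular updates, each in the support of its position law. Move them to these slots, and drop those beyond $M$. Extra updates stay in place.

We bound the sum, over all sources, of the delay differences in Lemma~\ref{lem:edit}(c). There are three kinds of consecutive pairs.
\begin{itemize}
\item At most $2(N+Y)$ pairs involve an endpoint of a piece. Their delays differ by at most $W$.
\item Pairs in the same final run have equal delays.
\item Every other pair was separated by a cut in some stage $s$, and each cut separates one pair. The two updates had the same deterministic delay before that stage. Their further delays lie in $[0,2r2^s]$.
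\end{itemize}
The sum is therefore at most
\begin{align*}
V&=2(N+Y)W+\sum_{s=1}^\sigma\ell d_{s-1}\cdot2r2^s\\
&\le2(N+Y)W+12\sigma\ell rP=O\big(N\ell\sqrt M+\ell^3M\big).
\end{align*}
The regular updates now occupy distinct slots, so the excess is at most $Y$. We expand the sets and output the result $\pi$. By \eqref{eq:phase1} and Lemma~\ref{lem:edit},
\begin{equation}\label{eq:short}
\E\,C_f(\pi)-C_f(x)\le O\Big(\frac{D\ell^3}N+\frac{D\ell}{\sqrt M}\Big),
\end{equation}
because the delays add at most $DV/(NM)$ and the expansion at most $DY/M$.

The procedure never uses $f$, and it takes polynomially many steps. The directions in Lemma~\ref{lem:walk} depend only on the labels, whose entries have $O(\ell)$ bits. So each step adds polynomially many bits to a common denominator, and the expected running time is polynomial.

\subsection{Long epochs split into blocks}
If $M\le N^2$, then \eqref{eq:short} is the claim. Otherwise, split the epoch into $\lfloor M/N^2\rfloor$ blocks with lengths in $[N^2,2N^2)$. Add the first slot of each block, except slot $1$, to all update sets. This does not increase the cost, and it makes each block a separate epoch with its own fractional schedule.

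Round each block separately. By \eqref{eq:short}, the normalized cost rises by $O(D\log^3N/N)$ in expectation. The resulting sets overlap only in the added slots, so their excess is at most $M/N$. One more expansion costs at most $D/N$, and the theorem follows.

\section{Proof of Theorem \ref{thm:main}}\label{pf:main}
By scaling, assume $D=1$. For $a\in I_s$, let
\[
u_{k,i,s}(a)=f_k^{(i)}(a)-f_k^{(i)}(h_s)\in[0,1].
\]
Then $B_{k,s}(x)=\frac1N\sum_i\langle u_{k,i,s},q_{i,s}^x\rangle$. All ages under $x\in\X$ are at most $h_J$, so
\begin{equation}\label{eq:split}
C_k(x)=\frac1N\sum_if_k^{(i)}(1)+\sum_sB_{k,s}(x).
\end{equation}
The first term does not depend on $x$. Up to \eqref{eq:frac}, the argument holds for every realized sequence of costs and for both choices of $\X$.

\subsection{The regularizer is bounded}
The quantity $Mp_i^x(a)$ is the expected number of gaps of source $i$ of length at least $a$. So $p_i^x$ is nonincreasing, and $p_i^x(a)\le1/a$. For $s\ge1$, this gives $q_{i,s}^x\le w_s$. The weights $w_s$ sum to at most $2+\ln4$, so
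\[
\KL(q_{i,s}^x\|\nu_s)\le\ln(2+\ln4)\le1.22 .
\]

For $s=0$, put $\rho_i=p_i^x(1)/(1/N+1/M)$. The expected total number of gaps is at most $N+M$, so $\frac1N\sum_i\rho_i\le1$. Since $p_i^x$ is nonincreasing and vanishes above $M$, we have $q_{i,0}^x\le\max\{1,\rho_i\}w_0$. The weights $w_0$ sum to at most $6$, and $\ln\max\{1,\rho\}\le\rho/e$. Hence
\[
\frac1N\sum_i\KL(q_{i,0}^x\|\nu_0)\le\ln6+1/e\le2.16 .
\]
Dividing by $\eta_s$ and summing over the layers, we obtain
\begin{equation}\label{eq:range}
0\le R(x)\le3.38\sqrt T\qquad\text{for all }x\in\X .
\end{equation}

\subsection{The best schedule pays little in high layers}
Let $\bar f=\sum_kf_k$, which has values in $[0,T]$. Let $\pi^\circ$ minimize $C_{\bar f}$ among schedules with gaps at most $h_J$. Such schedules exist by Lemma~\ref{lem:tail}, and they belong to $\X$. Applying that lemma to the best unrestricted schedule, with $h=h_J$, gives
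\begin{equation}\label{eq:restrict}
C_{\bar f}(\pi^\circ)-\min_\pi C_{\bar f}(\pi)\le\frac T{4^J-1}\le\frac43\sqrt T .
\end{equation}
For $1\le s<J$, apply it to $\pi^\circ$ with $h=h_s$. The resulting schedule cannot cost less than $\pi^\circ$. Therefore
\[
\sum_kB_{k,s}(\pi^\circ)\le C_{\bar f}(\pi^\circ)-C_{\bar f\wedge h_s}(\pi^\circ)\le\frac T{4^s-1}\le\frac43\cdot\frac T{4^s}.
\]
We also have $\sum_kB_{k,0}(\pi^\circ)\le T$. Thus
\begin{equation}\label{eq:inflate}
\sum_{k,s}\eta_sB_{k,s}(\pi^\circ)\le\Big(1+\frac43\sum_{s\ge1}2^{-s}\Big)\sqrt T=\frac73\sqrt T .
\end{equation}

\subsection{Follow the Layered Leader has low regret}
Let $y_k$ be an exact minimizer of $\Phi_k$ on $\X$. For every $x\in\X$,
\begin{equation}\label{eq:pyth}
\Phi_k(x)-\Phi_k(y_k)\ge\frac1N\sum_{i,s}\frac{\KL(q_{i,s}^x\|q_{i,s}^{y_k})}{\eta_s}.
\end{equation}
To see this, note that the derivative of $\Phi_k$ at $y_k$ towards $x$ is nonnegative. It would be $-\infty$ if some $q_{i,s}^x$ had mass outside the support of $q_{i,s}^{y_k}$. So it is finite, and it then equals the left side of \eqref{eq:pyth} minus the right side.

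For $0<\eta\le1/2$, we have $e^{-\eta(1+\eta)}\le1-\eta$. By convexity, $e^{-\eta(1+\eta)u}\le1-\eta u$ for $u\in[0,1]$. For distributions $q,q'$ and a function $u$ with values in $[0,1]$, the Gibbs variational inequality now gives
\begin{align*}
\frac{\KL(q'\|q)}\eta+(1+\eta)\langle u,q'\rangle
&\ge-\frac1\eta\ln\langle e^{-\eta(1+\eta)u},q\rangle\\
&\ge-\frac1\eta\ln\big(1-\eta\langle u,q\rangle\big)\ge\langle u,q\rangle .
\end{align*}
Take $x=y_{k+1}$ in \eqref{eq:pyth}, add $\sum_s(1+\eta_s)B_{k,s}(y_{k+1})$ to both sides, and use the last inequality for each pair $(i,s)$. This yields
\[
\Phi_{k+1}(y_{k+1})-\Phi_k(y_k)\ge\sum_sB_{k,s}(y_k).
\]
Summing over $k$ and using $\Phi_1\ge0$, we get
\[
\sum_{k,s}B_{k,s}(y_k)\le\Phi_{T+1}(\pi^\circ)=R(\pi^\circ)+\sum_{k,s}(1+\eta_s)B_{k,s}(\pi^\circ).
\]
By \eqref{eq:split}--\eqref{eq:inflate},
\[
\sum_kC_k(y_k)-\min_\pi C_{\bar f}(\pi)\le\Big(3.38+\frac73+\frac43\Big)\sqrt T\le7.05\sqrt T .
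\]

The algorithm uses $x_k$ in place of $y_k$. Let $\kappa_i=\sum_s\KL(q_{i,s}^{x_k}\|q_{i,s}^{y_k})$. By \eqref{eq:pyth} and $\eta_s\le1/2$, the average of the $\kappa_i$ is at most $1/(2T)$. For each source, $\sum_s\max_au_{k,i,s}(a)\le1$. So Pinsker's and Jensen's inequalities give
\[
C_k(x_k)-C_k(y_k)\le\frac1N\sum_i\sqrt{\kappa_i/2}\le\frac1{2\sqrt T}.
\]
It follows that
\begin{equation}\label{eq:frac}
\sum_kC_k(x_k)-\min_\pi\sum_kC_k(\pi)\le8\sqrt T .
\end{equation}

Finally, condition on the history and on $f_k$. The schedule $\pi_k$ is drawn with fresh randomness. Its expected cost equals $C_k(x_k)$ in case (a). It is at most $C_k(x_k)+\beta$ in case (b), by Theorem~\ref{thm:round}. Taking expectations in \eqref{eq:frac} proves both regret bounds.

\subsection{The leader can be computed}
The set $\X_{\rm rel}$ is represented by $N$ unit flows on arcs of length at most $h_J$, with joint capacity one at each of the nodes $2,\dots,M$. The set $\X_{\rm ex}$ is represented by one unit flow in the layered graph of reachable age vectors with entries at most $h_J$. That graph has at most $\min\{M^{N+1},(N+1)^M\}$ nodes, and a schedule is sampled by following the flow.

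In both cases, $\Phi_k$ is a linear function plus negative entropies of linear functions of the flow. The ellipsoid method \cite{gls} minimizes it to accuracy $1/T$ within the stated time.

\section{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
Take two disjoint groups of $n=\lfloor N/2\rfloor$ sources. In each epoch, select a group by a fair coin. Its sources have cost $D\cdot\mathbf 1[a>n]$, and all other sources have cost zero. Put
\[
\gamma=\frac{Dn(M-n)}{NM}\ge\frac D6 .
\]
In any slot $j>n$, at most $n$ sources have age at most $n$. So at least $n$ members of the two groups are older, and every schedule has expected cost at least $\gamma/2$.

Round robin on one group costs $0$ when that group is selected, and $\gamma$ otherwise. If the first group is selected $Z$ times, the better of the two round robin schedules costs $\gamma(T/2-|Z-T/2|)$. By Khintchine's inequality, the expected regret is at least
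\[
\gamma\,\E|Z-T/2|\ge\gamma\sqrt{T/8}\ge D\sqrt T/17 .
\]
Some outcome of the coins attains this bound.

\section{Proof of Theorem \ref{thm:hard}}\label{pf:hard}
\textit{Exact pinwheel scheduling} asks whether given periods $a_1,\dots,a_n\ge2$ admit pairwise disjoint residue classes $r_i+a_i\mathbb Z$. It is NP-hard even when the periods are written in unary. The reduction is due to Mok et al.\ \cite{mok}. It is proved correct in \cite[Proposition 4.4]{km}, and the periods it produces have polynomial size \cite[Algorithm 3 and Lemma 4.11]{km}.

Given an instance, let $h=\max_ia_i$, $\rho=\sum_i1/a_i$, and
\[
D=1,\qquad N=(n+1)(16h^4)^{\lceil1/\delta\rceil},\qquad M=N^2 .
\]
Source $i\le n$ has cost $\mathbf 1[a>a_i]$ at age $a$. Source $n+1$ has cost $\frac12\mathbf 1[a>1]$. The other sources have cost zero. The unnormalized cost $U=NM\,C_f$ of a schedule is
\[
U(\pi)=\sum_{i\le n}\ \sum_{\text{gaps }g\text{ of }S_i}(g-a_i)_++\frac{M-1-|S_{n+1}|}2 .
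\]
Let $\theta=(M\rho+n)/2$.

Suppose disjoint classes exist. Update each source $i\le n$ on its class, and give the remaining slots to source $n+1$. All gaps of source $i$ are at most $a_i$, and $|S_i|\le M/a_i+1$. So $U\le\theta$.

Now suppose they do not exist, and take any schedule. Call a slot \textit{bad} if it lies in a gap $[t,t+g)$ of some source $i\le n$ with $g\ne a_i$. Every gap satisfies
\[
(g-a_i)_++\frac12-\frac g{2a_i}\ge\mathbf 1[g\ne a_i]\,\frac g{2h^2}.
\]
Indeed, for $g<a_i$ the left side is at least $1/(2h)$. For $g>a_i$, it is at least $(g-a_i)/2\ge g/(2(h+1))$, and $h+1\le h^2$. Source $i$ has $|S_i|+1$ gaps with sum $M$, and $M-1-|S_{n+1}|\ge\sum_{i\le n}|S_i|$. Summing over all gaps therefore gives
\[
U(\pi)\ge\frac{M\rho-n}2+\frac{\#\{\text{bad slots}\}}{2h^2}.
\]

Every window of $h^2$ consecutive slots in $\{2,\dots,M\}$ contains a bad slot. Otherwise, each $S_i$ with $i\le n$ would agree with a residue class modulo $a_i$ on the window. Two such classes that intersect do so in every window of this length, so these classes would be pairwise disjoint. Hence there are at least $M/h^2-1$ bad slots, and
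\[
U(\pi)\ge\theta+\frac M{2h^4}-(n+1)\ge\theta+\frac M{4h^4}.
\]

Run the supposed algorithm on these fixed costs for
\[
T=\big(16h^4N(NM)^b\big)^{\lceil1/\delta\rceil}
\]
epochs. The numbers $N$, $M$ and $T$ are polynomial in the size of the instance. Each of the two terms in the regret bound is at most $T/(16h^4N)$. So the average over the epochs of $U(\pi_k)-\min_\pi U(\pi)\ge0$ has expectation at most $M/(8h^4)$.

Accept if some $\pi_k$ has $U(\pi_k)<\theta+M/(4h^4)$. By Markov's inequality, a feasible instance is accepted with probability at least $1/2$. An infeasible instance is never accepted. Stopping after four times the bound on the expected running time lowers the acceptance probability by at most $1/4$. This places an NP-hard problem in RP, so $\mathrm{NP}=\mathrm{RP}$.

\end{document}
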